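\documentclass[preprint,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setenumerate[1]{label=\textup{(\roman*)},leftmargin=*}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\DeclareMathOperator{\cl}{cl}
\newcommand{\uplink}{\mathrm{up}}
\newcommand{\downlink}{\mathrm{down}}
\newcommand{\Delete}{\mathrm{Delete}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calA}{\mathcal{A}}

\begin{document}

\title{Testing Substitutability of Weak Preferences in Time Nearly Linear in the Input Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a deterministic algorithm that decides whether a weak preference relation, presented as a ranked list of its $\ell$ acceptable sets, is substitutable. It runs in time $O(n\log\ell)$, where $n$ is the length of the input when each set is written as a list of its elements. If the agent never chooses more than a fixed number of alternatives, it runs in time $O(n)$, which is optimal. Neither bound has a factor for the number $u$ of alternatives or for the size $s$ of the largest indifference class. This improves on the $O(\ell^2u^2(\ell+s^2))$ test of Aziz, Brill, and Harrenstein, and on the $O(\ell^2u^2)$ test of Croitoru and Mehlhorn for strict preferences.
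\end{abstract}

\maketitle

\section{Introduction}

In many matching markets an agent takes several partners at once: a hospital hires a team of doctors, and a school admits a class of students. Whether such a market has a stable outcome depends on how the agents rank sets of partners. The standard sufficient condition is \emph{substitutability}, which goes back to \citet{KC82} and \citet{Roth84}. It says that a partner who is chosen remains chosen when other candidates withdraw. \citet{Soto99} extended the condition to \emph{weak} preferences, which may contain indifferences, and showed that it still yields pairwise stable matchings.

A clearinghouse that relies on substitutability should be able to check it. Suppose that an agent submits a ranked list of $\ell$ acceptable subsets of a set of $u$ alternatives. For strict preferences, \citet{HIK12} gave a test that runs in time $O(\ell^3u^3)$. \citet{ABH13} treated weak preferences and obtained the bound $O(\ell^2u^2(\ell+s^2))$, where $s$ is the size of the largest indifference class. \citet{CM18} lowered the bound for strict preferences to $O(\ell^2u^2)$ and asked whether their algorithm extends to weak preferences.

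All three algorithms inspect pairs of listed sets. The fastest of them also tabulates, for every listed set and every alternative, whether adding the alternative changes the choice. This table alone can be much larger than the input. A substitutable agent never chooses more than $\log_2\ell$ alternatives, whereas $u$ may be of order~$\ell$, and so the $u\ell$ entries can be quadratic in the length of the list.

In this paper, we test substitutability of weak preferences without inspecting all pairs of sets and without such a table. Let $n$ be the length of the input when each set is written as a list of its elements. Our algorithm is deterministic, makes no assumption on the list, and runs in time $O(n\log\ell)$. If no chosen set has more than $q\geq1$ elements, it runs in time $O(qn)$, and it is therefore linear for every fixed quota. For instance, if the acceptable sets are those with at most two elements, the bound of \citeauthor{ABH13} is at least of order $u^8$, that of \citeauthor{CM18} is of order $u^6$ and requires strictness, and ours is of order $u^2$.

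The algorithm computes the closure operator that \citet{Krep79} associated with a preference over menus. Closure operators were linked to path-independent choice functions by \citet{Kosh99}, and to a subclass of the substitutable choice correspondences by \citet{BIK25}. We also use the observation, made for strict lists by \citet{CM18}, that the chosen sets of a substitutable relation are closed under taking subsets. Our decision tree is of the deletion--contraction type known from interval partitions for matroids and greedoids \citep{Crap69,GM97}. What we add is a characterization of substitutability by $O(n)$ local conditions, and a way to compute the closed sets and check these conditions without ever writing a closed set down.

\section{Preliminaries}

Let $U=\{1,\dots,u\}$ be the set of alternatives. We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$. A \emph{preference relation} $R$ is a weak order on $2^U$, with strict part $P$ and indifference part $I$. The input is the list $L$ of the \emph{acceptable} sets, that is, those $X$ with $X\mathrel R\emptyset$. Each occurs once, the list runs from best to worst, and ties are marked. We put
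\[
\ell=|L|\qquad\text{and}\qquad n=u+\sum_{X\in L}(|X|+1),
\]
and assume $\ell\geq2$. Numbering the indifference classes of $L$ from worst to best gives a function $v$ that represents $R$ on $L$. For $X\notin L$ let $v(X)=-\infty$. The value of a menu $A\subseteq U$ and the choice from it are
\[
f(A)=\max_{X\subseteq A}v(X)\qquad\text{and}\qquad C(A)=\{X\subseteq A: v(X)=f(A)\}.
\]
The function $f$ is monotone. We often use the immediate fact that $C(B)=C(A)\cap2^B$ whenever $B\subseteq A$ and $f(B)=f(A)$ \citep[Lemma~1]{ABH13}.

A set $X$ is \emph{choosable} if it lies in $C(A)$ for some $A$, or equivalently, if $X\in C(X)$. Let $F\subseteq L$ be the family of sets all of whose subsets are choosable. It contains $\emptyset$ and is closed under taking subsets, and $v$ is monotone on it. Let $k$ be the largest size of a member of $F$, or $1$ if $F=\{\emptyset\}$, and let $m=\sum_{X\in F}(|X|+1)$. Then
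\[
k\leq\log_2\ell\qquad\text{and}\qquad m\leq\min\{n,(k+1)\ell\}.
\]

\begin{example}\label{ex:basic}
Consider three alternatives $a,b,c$ and the list
\[
\{a,c\}~~I~~\{b,c\}~~P~~\{a\}~~I~~\{b\}~~P~~\{a,b\}~~P~~\{c\}~~P~~\emptyset.
\]
The set $\{a,b\}$ is acceptable but not choosable. The other six sets form $F$, and $k=2$.
\end{example}

Running times refer to a random access machine with words of $O(\log n)$ bits. One bucket sort puts the elements of all listed sets in increasing order in time $O(n)$. The \emph{prefix tree} of a collection of sets has a node for every initial segment of one of these increasing sequences. It can be built in time linear in the total length of the collection by partition refinement \citep[cf.][]{PT87}: at each node, distribute the sets by their next element in an array indexed by $U$, and afterwards clear only the cells that were used. This also identifies equal sets in the collection. All arrays indexed by $U$ are initialized once and reused in this way.

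\section{Substitutability and closed sets}

We use the definition of \citet{Soto99}. It makes no difference whether empty menus are allowed in it.

\begin{definition}
A preference relation is \emph{substitutable} if, whenever $B\subseteq A\subseteq U$,
\begin{enumerate}[label=\textup{(S\arabic*)}]
\item every $X\in C(A)$ satisfies $X\cap B\subseteq Y$ for some $Y\in C(B)$, and
\item every $Y\in C(B)$ satisfies $X\cap B\subseteq Y$ for some $X\in C(A)$.
\end{enumerate}
\end{definition}

Let $\cl(A)=\{x\in U:f(A+x)=f(A)\}$, and call $A$ \emph{closed} if $\cl(A)=A$. The first part of the next lemma is the version for weak preferences of Lemma~3 of \citet{CM18}. The second is essentially due to \citet{Krep79}.

\begin{lemma}\label{lem:closure}
Let $R$ be substitutable.
\begin{enumerate}
\item Every choosable set belongs to $F$.
\item The operator $\cl$ is monotone, and $\cl(A)$ is the largest superset of $A$ with value $f(A)$. In particular, $\cl(A)$ is closed, and $\cl(B)=\cl(A)$ whenever $B\subseteq A$ and $f(B)=f(A)$.
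\end{enumerate}
\end{lemma}

\begin{proof}
If $X\in C(X)$ and $B\subseteq X$, then (S1) gives $B\in C(B)$. This proves~(i).

For (ii), let $B\subseteq A$ and $x\in\cl(B)\setminus A$. Some member of $C(B+x)$ avoids~$x$. By (S2), so does some member of $C(A+x)$, and hence $x\in\cl(A)$. Thus $\cl$ is monotone. It follows that adding the elements of $\cl(A)$ to $A$ one at a time never changes the value. Conversely, every superset of $A$ with value $f(A)$ lies in $\cl(A)$, because $f$ is monotone.
\end{proof}

We next describe how to verify a proposed closure operator. Consider any map $h\colon F\to2^U$, and let $\calH$ be its range. For $H\in\calH$ and $Z\subseteq U$ put
\[
F_H=\{X\in F:h(X)=H\},\qquad \Lambda_H(Z)=\{w\in U\setminus Z:Z+w\in F_H\}.
\]
Call the pair $(Z,H)$ \emph{critical} if $Z\notin F_H$, $\Lambda_H(Z)\neq\emptyset$, and
\[
\Lambda_H(Z+y)\subseteq\Lambda_H(Z)\qquad\text{for }y=\min\Lambda_H(Z).
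\]
The sets $\Lambda_H(Z)$ of critical pairs play the role that fundamental cocircuits play in a matroid. A triple $(Z,H,w)$ with $w\in\Lambda_H(Z)$ is determined by the set $Z+w\in F$ and its element $w$. Therefore
\begin{equation}\label{eq:lambda}
\sum_{H\in\calH}\sum_{Z\subseteq U}|\Lambda_H(Z)|\leq m.
\end{equation}

\begin{definition}
The map $h$ is a \emph{certificate} if the following conditions hold.
\begin{enumerate}[label=\textup{(C\arabic*)}]
\item $U\in\calH$, $X\subseteq h(X)$ for all $X\in F$, and $v$ takes a single value $v_H$ on each~$F_H$.
\item If $X+w\in F$ and $w\in h(X)$, then $h(X+w)=h(X)$.
\item For every critical pair $(Z,H)$, the set $G=H\setminus\Lambda_H(Z)$ belongs to $\calH$, and $v_G<v_H$.
\item For every critical pair $(Z,H)$, with $G$ as in \textup{(C3)}, some member of $F_G$ contains $Z$.
\end{enumerate}
\end{definition}

\begin{example}
In Example~\ref{ex:basic}, take $h=\cl$. Then $\calH$ consists of $U$, $\{a,b\}$, $\{c\}$, and~$\emptyset$, and $F_U=\{\{a,c\},\{b,c\}\}$. The critical pairs $(\{a\},U)$ and $(\{b\},U)$ lead to $G=\{a,b\}$, and the critical pair $(\{c\},U)$ leads to $G=\{c\}$. The two remaining critical pairs have $Z=G=\emptyset$. All four conditions hold.
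\end{example}

\begin{lemma}\label{lem:necessary}
If $R$ is substitutable, then the restriction of $\cl$ to $F$ is a certificate. Its range consists of all closed sets, and $F_H=C(H)$ for every closed set $H$.
\end{lemma}

\begin{proof}
The second sentence, (C1), and (C2) follow directly from Lemma~\ref{lem:closure}. Let $(Z,H)$ be critical, $y=\min\Lambda_H(Z)$, and $G=H\setminus\Lambda_H(Z)$. Applying (S1) to $Z+y\in C(H)$ gives some $Y\in C(G)$ with $Z\subseteq Y$.

Suppose that $f(G)=f(H)$. Then $Y\in C(H)$, and as $Z\notin C(H)$, there is some $w\in Y\setminus Z$. Since $w\in G$, we have $w\notin\Lambda_H(Z)$, and in particular $w\neq y$. The menu $B=Z+y+w$ has value $f(H)$, so $C(B)\subseteq C(H)$. Applying (S1) to $Y\in C(H)$ and $B$ shows that $Z+w$ or $Z+y+w$ belongs to $C(H)$. As $(Z,H)$ is critical, both cases give $w\in\Lambda_H(Z)$, a contradiction.

Hence $f(G)<f(H)$. Moreover, $\cl(G)\subseteq H$, and $f(G+w)=f(H)$ for all $w\in\Lambda_H(Z)$. So $G$ is closed, which proves (C3), and $Y\in F_G$, which proves~(C4).
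\end{proof}

\begin{lemma}\label{lem:sufficient}
If every choosable set belongs to $F$ and a certificate exists, then $R$ is substitutable.
\end{lemma}

\begin{proof}
Let $h$ be a certificate, and let $\Delta_H$ be the family of all subsets of members of~$F_H$. We claim that, for $H\in\calH$, $Z\in\Delta_H$, and $Z\subseteq B\subseteq H$, there is some $Y\in F$ with
\begin{equation}\label{eq:descent}
Z\subseteq Y\subseteq B\subseteq h(Y)\subseteq H,\quad\text{and}\quad h(Y)=H\text{ or }v(Y)<v_H.
\end{equation}
We use induction on $|H|$. Enlarging $Z$, we may assume that it is maximal among the subsets of $B$ in $\Delta_H$. If $Z\in F_H$, take $Y=Z$. Otherwise, extend $Z$ to a maximal member $Z'$ of $\Delta_H\setminus F_H$. By maximality,
\[
\Lambda_H(Z')=\{w\notin Z':Z'+w\in\Delta_H\}.
\]
This set is non-empty, because $Z'$ is a proper subset of a member of $F_H$. It contains $\Lambda_H(Z'+y)$ for every $y$, because $\Delta_H$ is closed under taking subsets. So $(Z',H)$ is critical. No $w\in\Lambda_H(Z')$ lies in $B$, as $Z+w$ would contradict the maximality of $Z$. Thus $B\subseteq G=H\setminus\Lambda_H(Z')$. By (C3) and (C4), $G\in\calH$, $v_G<v_H$, and $Z\in\Delta_G$. Since $G\subsetneq H$, the induction hypothesis for $G$ proves the claim.

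First apply the claim with $Z=\emptyset$ and $B\in F$. Adding the elements of $B\setminus Y$ to $Y$ one at a time, we get $h(B)=h(Y)$ from (C2). Consequently, for all $B\in F$ and $H\in\calH$ with $B\subseteq H$,
\begin{equation}\label{eq:monotone}
h(B)\subseteq H,\quad\text{and}\quad h(B)=H\text{ or }v(B)<v_H.
\end{equation}
Since $C(H)\subseteq F$ by assumption, this shows that $C(H)=F_H$. Next, for every menu $A$,
\begin{equation}\label{eq:interval}
C(A)=\{X\in F:X\subseteq A\subseteq h(X)\}.
\end{equation}
The right side is contained in the left because $X\in C(h(X))$. For the converse, the claim with $H=U$ gives some $Y\in F$ with $Y\subseteq A\subseteq h(Y)$. Then $C(A)\subseteq C(h(Y))=F_{h(Y)}$, so every $X\in C(A)$ has $h(X)=h(Y)\supseteq A$.

Now let $B\subseteq A$. Given $X\in C(A)$, apply the claim with $H=h(X)$ and $Z=X\cap B$. The resulting set $Y$ contains $X\cap B$ and lies in $C(B)$ by~\eqref{eq:interval}. This proves (S1). Given $Y\in C(B)$, choose any $X\in C(Y\cup(A\setminus B))$. Then $X\cap B\subseteq Y$, and $h(X)$ contains both $Y$ and $A\setminus B$. By \eqref{eq:interval} and \eqref{eq:monotone}, $B\subseteq h(Y)\subseteq h(X)$. Hence $X\subseteq A\subseteq h(X)$ and $X\in C(A)$, which proves~(S2).
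\end{proof}

\section{Testing substitutability}

Our plan is to construct a map $h$ that agrees with $\cl$ if $R$ is substitutable, and then to check that it is a certificate. The closed sets can have total size of order $u\ell$, so we cannot store them. Instead, we name them by the leaves of a binary tree.

Each node $t$ of the tree stands for an interval $[J_t,K_t]=\{A:J_t\subseteq A\subseteq K_t\}$ with $J_t\in F$. The root stands for $[\emptyset,U]$. If $J_t$ is the only member of $F$ in its interval, then $t$ is a leaf. Otherwise, let $X$ be the first member of $F$ on the list that lies in the interval and differs from $J_t$. Select some $x_t\in X\setminus J_t$, and give $t$ a left child $t^+$ and a right child $t^-$ with the intervals
\[
[J_t+x_t,K_t]\qquad\text{and}\qquad[J_t,K_t-x_t].
\]
The intervals of the leaves partition $2^U$, and each contains exactly one member of $F$, namely its smallest set. We therefore identify the leaves with the sets $Y\in F$, and write $[Y,K(Y)]$ for their intervals. The map $K$ is injective, and the leftmost leaf $Y$ below $t$ has $K(Y)=K_t$.

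Let $\tau(A)$ be the leaf whose interval contains $A$, and let $\ell_t$ be the number of leaves below $t$. The \emph{path order} of the elements of a leaf is the order in which they are selected on the way from the root. We store $x_t$ and $|J_t|$ at each inner node, and the elements of each leaf in path order. The sets $K_t$ are not stored.

\begin{lemma}\label{lem:tree}
\begin{enumerate}
\item In time $O(kn)$ one can compute $F$, pointers from each $X\in F$ to the sets $X-x$ with $x\in X$, the tree, and the leaves $\tau(X)$ for all $X\in L$.
\item If $R$ is substitutable and $A\in[J_t,K_t]$, then some member of $C(A)$ contains~$J_t$. In particular, $\tau(A)\in C(A)$ for all $A\subseteq U$.
\end{enumerate}
\end{lemma}

\begin{proof}
A set $X\in L$ belongs to $F$ if and only if $X-x\in F$ and $v(X)\geq v(X-x)$ for all $x\in X$. We apply this test to the listed sets of size $j=1,2,\dots$, and stop at the first size for which none passes. For each $j$, all lookups are answered by one prefix tree, built from the sets $X-x$ and the members of $F$ of size $j-1$. Only sets of size at most $k+1$ are handled, each at cost $O((|X|+1)^2)$.

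We build the tree one \emph{spine} at a time, where a spine is a maximal path of right edges. Suppose that a spine starts at $t$, and that we have the members of $L$ in the interval of $t$, in list order. Scan those that belong to $F$ and differ from $J_t$. Whenever the current set contains none of the alternatives selected so far on this spine, select one of its elements outside $J_t$ and record its position on the spine in an array indexed by $U$. This produces the nodes of the spine as defined above. Then pass each of the given members of $L$ to the left child of the first node on the spine whose alternative it contains. If there is no such node, the set has reached the leaf $J_t$. A set $X$ costs $O(|X|+1)$ on each spine that it visits, and it visits at most $k+1$ spines. This proves (i).

We prove (ii) from the root downwards. The statement is trivial for the root, and it passes from $t$ to $t^-$ at once. Let $X$ be the set from which $x_t$ was selected. It is a best member of $F$ in the interval of $t$, because $v(X)\geq v(J_t)$. By the statement for $t$ and Lemma~\ref{lem:closure}, some member of $C(K_t)$ lies both in $F$ and in this interval. Hence $X\in C(K_t)$, and (S1) gives the statement for $t^+$. Finally, a member of $C(A)$ that contains $\tau(A)$ lies in $F$ and in the interval of the leaf $\tau(A)$, so it equals $\tau(A)$.
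\end{proof}

Suppose for the moment that $R$ is substitutable. For $A\in[J_t,K_t]$ put $\cl_t(A)=\cl(A)\cap K_t$, and call $A$ \emph{$t$-closed} if $\cl_t(A)=A$. By Lemma~\ref{lem:closure}, $\cl_t(A)$ is the smallest $t$-closed superset of $A$, and it has value $f(A)$. We need three facts, the last two for an inner node $t$ with $x=x_t$.
\begin{enumerate}[label=\textup{(T\arabic*)}]
\item A $t$-closed set $A$ is $t'$-closed for each descendant $t'$ of $t$ whose interval contains it, and $A=K(\tau(A))$.
\item The $t$-closed sets that contain $x$ are exactly the $t^+$-closed sets. If $A$ is $t$-closed, then $A-x$ is $t^-$-closed.
\item If $B$ is $t^-$-closed, then $\cl_t(B)=B+x$ if $f(B+x)=f(B)$, and $\cl_t(B)=B$ otherwise.
\end{enumerate}
The equality in (T1) holds because $f$ is constant on the interval of a leaf, by Lemma~\ref{lem:tree}. The rest follows from the definitions and the monotonicity of~$\cl$.

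We say that $A$ \emph{covers $B$ at $t$} if both sets are $t$-closed, $B\subsetneq A$, and no $t$-closed set lies strictly between them. Although closed sets may be large, the differences along covers are small in total.

\begin{lemma}\label{lem:covers}
If $R$ is substitutable, then the sum of $|A\setminus B|$ over all pairs such that $A$ covers $B$ at $t$ is at most $k\ell_t$.
\end{lemma}

\begin{proof}
Fix such a pair. As $B$ is $t$-closed, $f(B)<f(A)$. Choose a maximal set $Z$ such that $J_t\subseteq Z\subseteq B$ and some member of $C(A)$ contains $Z$. This is possible by Lemma~\ref{lem:tree}.

Let $w\in A\setminus B$. Then $\cl_t(B+w)=A$, and hence $C(B+w)\subseteq C(A)$. By (S1), some $X\in C(B+w)$ contains $Z$. It contains $w$ because $f(B)<f(A)$, and so $X=Z+w$ by the maximality of $Z$. Conversely, $Z+w\in C(A)$ implies $w\in A\setminus B$. Thus
\[
A\setminus B=\{w:Z+w\in C(A)\}.
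\]
Assign to each triple $(A,B,w)$ with $w\in A\setminus B$ the pair $(Z+w,w)$, which consists of a leaf below $t$ and one of its elements. From this pair we recover $Z$, then $A=\cl_t(Z+w)$, and then $B$ by the displayed equation. The assignment is therefore injective.
\end{proof}

We now describe the procedure that constructs $h$. It can be run whether or not $R$ is substitutable. Each leaf is \emph{active} or \emph{inactive}, and initially all are active. The procedure creates links of two kinds. A link $\downlink(Y,y)$, with $y\in Y$, points to a leaf $W$ with $K(W)=K(Y)-y$. It is stored at the position of $y$ in $Y$ and is never changed. A link $\uplink(W)$ is the reverse of such a link. It carries the label $y$ and may be overwritten. We write $Y^*$ for the first active leaf reached from $Y$ by following one or more up-links.

For a leaf $Y$ and a set $D\subseteq K(Y)$, the subroutine $\Delete(Y,D)$ repeats the following step until $D$ is empty, and then returns the current leaf.
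\begin{quote}
Let $y$ be the first element of $Y$, in path order, that lies in $D$. Replace $Y$ by $\downlink(Y,y)$ and $D$ by $D-y$. Fail if $y$ or the link does not exist.
\end{quote}
A successful call returns a leaf $W$ with $K(W)=K(Y)\setminus D$. The paths to $Y$ and $\downlink(Y,y)$ agree up to the node that selects $y$, so after each step the scan of the current leaf can resume at the same position. With $D$ marked in an array, a call therefore takes time $O(k+|D|)$.

The \emph{closure procedure} handles the inner nodes from the bottom up. At a node $t$ with $x=x_t$, it makes two passes from left to right over the active leaves $Y$ below $t^+$.
\begin{enumerate}[label=\textup{Pass \arabic*.}]
\item If $Y$ is the leftmost leaf below $t^+$, let $\downlink(Y,x)$ be the leftmost leaf below $t^-$. Otherwise, follow the up-links from $Y$ to $Y^*$ and collect their labels in a set $D$, so that $D=K(Y^*)\setminus K(Y)$. Put
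\[
\downlink(Y,x)=\Delete(\downlink(Y^*,x),D).
\]
\item Let $W=\downlink(Y,x)$. Set $\uplink(W)=Y$, with label $x$. If $v(W)=v(Y)$, make $W$ inactive.
\end{enumerate}
The procedure stops if a call of $\Delete$ fails. Until then, every link has the stated meaning, and in particular $\downlink(Y,x)$ lies below $t^-$. It follows by induction that, once $t$ has been handled, the leftmost leaf below $t$ is active and every other leaf below $t$ has an up-link to an earlier leaf below $t$. Thus in Pass~1 the leaf $Y^*$ exists and has already been treated.

At the end, let $\widehat X=X$ for an active leaf $X$ and $\widehat X=X^*$ for an inactive one. One scan from left to right computes all these leaves. We define $h(X)=K(\widehat X)$.

\begin{lemma}\label{lem:procedure}
If $R$ is substitutable, the closure procedure does not fail, takes time $O(km)$, and yields $h(X)=\cl(X)$ for all $X\in F$. Afterwards, $\Delete(Y,D)$ succeeds whenever $K(Y)$ and $K(Y)\setminus D$ are closed.
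\end{lemma}

\begin{proof}
We show by induction that the following statements hold for all leaves $Y$ below $t$, from the time $t$ has been handled until its parent is handled.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $Y$ is active if and only if $K(Y)$ is $t$-closed.
\item If $Y$ is inactive, then $K(Y^*)=\cl_t(K(Y))$.
\item If $Y$ is active and not leftmost below $t$, then $K(Y^*)$ covers $K(Y)$ at $t$.
\item $\Delete(Y,D)$ succeeds whenever $K(Y)$ and $K(Y)\setminus D$ are $t$-closed.
\end{enumerate}
Statement (d) then stays true for good, since down-links never change. If $t$ is a leaf, then $K_t$ is the only $t$-closed set and all four statements hold from the start. Let $t$ be an inner node with $x=x_t$, and assume them for its children.

In Pass~1, the sets $K(Y^*)-x$ and $K(Y)-x$ are $t^-$-closed, by (a) for $t^+$ and~(T2). So every call succeeds, by (d) for $t^-$.

To prove (d) for $t$, let $A=K(Y)$ and $B=A\setminus D$ be $t$-closed. If $x\notin D$, both sets lie in the interval of the same child, and we apply (T1) and (d) for that child. If $x\in D$, then $Y$ is an active leaf below $t^+$. The elements that precede $x$ in $Y$ form the set $J_t\subseteq B$, so the first step of the call uses the link $\downlink(Y,x)$, which now exists. Both $A-x$ and $B$ are $t^-$-closed, and so the rest of the call succeeds.

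For the leaves below $t^+$, statements (a)--(c) carry over by (T2), because their status and their up-links do not change. Call a leaf $W$ below $t^-$ \emph{touched} if Pass~2 sets its up-link. By (T1), (T2), and (a) for $t^+$, this happens exactly when $K(W)+x$ is $t$-closed. By (T2) and (a) for $t^-$, a touched leaf was active before. Recall also that $v(Y)=f(K(Y))$ for every leaf $Y$.

Consider a leaf $W$ below $t^-$ that was active before. By (T3) there are two cases. If $f(K(W)+x)=f(K(W))$, then $K(W)+x=\cl_t(K(W))$. So $W$ is touched, becomes inactive, and is linked to the active leaf that names $\cl_t(K(W))$. Otherwise, $K(W)$ is $t$-closed and $W$ stays active. If $W$ was inactive before, then $K(W)$ is not $t^-$-closed, and hence not $t$-closed. This proves (a). It also proves (b) and (c) for touched leaves, whose up-links add a single element and lead to active leaves.

Now let $W$ be an untouched leaf below $t^-$. It is not the leftmost one. Let $B$ be the set $K(W^*)$ as it was before Pass~2. The leaves strictly between $W$ and the old $W^*$ on the path of up-links were inactive, so they are untouched and this path is unchanged. By the previous paragraph, applied to the old $W^*$, we now have $K(W^*)=\cl_t(B)$. If $W$ is inactive, then $B=\cl_{t^-}(K(W))$, so $\cl_t(B)=\cl_t(K(W))$, which gives (b). If $W$ is active, then $B$ covers $K(W)$ at~$t^-$. Let $A$ be $t$-closed with
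\[
K(W)\subsetneq A\subseteq\cl_t(B)\subseteq B+x.
\]
The set $A-x$ is $t^-$-closed and lies between $K(W)$ and $B$. It differs from $K(W)$, because $W$ is untouched. Hence $A-x=B$ and $A=\cl_t(B)$, which gives (c).

At the root, (a) and (b) yield $h(X)=\cl(K(X))=\cl(X)$, and (d) is the last assertion of the lemma.

It remains to bound the time. At a node $t$, we scan the $\ell_{t^+}$ leaves below~$t^+$. For each active one other than the leftmost, we spend time $O(k+|K(Y^*)\setminus K(Y)|)$. By (c) for $t^+$, the pairs $(K(Y^*),K(Y))$ are distinct covers at $t^+$. So Lemma~\ref{lem:covers} bounds the work at $t$ by $O(k\ell_{t^+})$. A leaf $X$ lies below exactly $|X|$ left children, counting itself, and therefore $\sum_t\ell_{t^+}\leq m$.
\end{proof}

Condition (C4) asks whether a set has a superset in a given family. For the families that occur here, (S1) lets us answer this question without backtracking.

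\begin{lemma}\label{lem:superset}
Let $\calA\subseteq F$ be non-empty, and let $Z_1,\dots,Z_p\in F$. There is a test that runs in time $O(kp+\sum_{X\in\calA}(|X|+1))$ and accepts only if each $Z_i$ is contained in a member of $\calA$. If $R$ is substitutable and $\calA=C(G)$ for some menu $G$, the test accepts whenever this is the case.
\end{lemma}

\begin{proof}
Build the prefix tree of $\calA$. For a node $Q$, let $c(Q)=\infty$ if $Q\in\calA$. Otherwise, let $c(Q)$ be the largest $e$ such that $Q+e$ is a child of $Q$. Each set $Z=Z_i$ starts at the root. As long as its current node $Q$ does not contain $Z$, it moves to the child
\[
Q+\min\{z,c(Q)\},\qquad\text{where }z=\min(Z\setminus Q).
\]
The test rejects if this child is missing, and accepts if that never happens. A successful walk ends at a superset of $Z$ that is an initial segment of a member of $\calA$, so acceptance is always correct.

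A walk has $O(k)$ steps. Since $z$ always exceeds all elements of $Q$, it can be maintained by a pointer into $Z$. We carry out all walks together from the top down, entering the children of the current node into an array indexed by $U$. Each step then takes constant time.

Let $R$ be substitutable, let $\calA=C(G)$, and let $Z$ be contained in a member of~$\calA$. We show that the current node $Q$ is always an initial segment of some $Y\in\calA$ with $Z\subseteq Y$. This holds at the root. Assume it for $Q$, and let $Z\nsubseteq Q$. If $Q\in\calA$, put $W=Q$. Otherwise, choose $W\in\calA$ with initial segment $Q+c(Q)$. The menu $B=Z\cup W\subseteq G$ has value $f(G)$, so (S1) applied to $Y$ gives some $Y'\in\calA$ with
\[
Z\cup Q\subseteq Y'\subseteq B.
\]
The least element of $B\setminus Q$ is $\min\{z,c(Q)\}$, and it exceeds all elements of $Q$. Hence $Q$ is a proper initial segment of $Y'$, and the next element $e$ of $Y'$ is at least $\min\{z,c(Q)\}$. On the other hand, $e\leq z$ because $z\in Y'$, and $e\leq c(Q)$ by the definition of $c(Q)$. So the required child exists and is an initial segment of~$Y'$.
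\end{proof}

Putting the lemmas together, we obtain our main result.

\begin{theorem}\label{thm:main}
Whether a weak preference relation given in list form is substitutable can be decided deterministically in time $O(kn)$, and hence in time $O(n\log\ell)$.
\end{theorem}

\begin{proof}
The algorithm accepts if none of the following five steps rejects.

\emph{Step 1.} Compute the data of Lemma~\ref{lem:tree}(i), and reject unless $v(\tau(X))>v(X)$ for all $X\in L\setminus F$. Since $\tau(X)\subseteq X$, passing this step shows that every choosable set belongs to $F$.

\emph{Step 2.} Run the closure procedure. Reject if it fails or exceeds the $O(km)$ time bound of Lemma~\ref{lem:procedure}. We now have the map $h(X)=K(\widehat X)$. As $K$ is injective, the members of its range $\calH$ correspond one-to-one to the active leaves.

\emph{Step 3.} Reject unless (C1) and (C2) hold. The leftmost leaf is active and names $U$, and $X\subseteq K(X)\subseteq h(X)$ holds by construction. For (C1) it is thus enough to compare $v(X)$ with $v(\widehat X)$ for all $X\in F$. For (C2), we need to know for each $X\in F$ and $w\in X$ whether $w\in h(X-w)$. These are at most $m$ questions of the form ``is $w\in K(Y)$?''. We attach each to its leaf $Y$, and answer them all in one depth-first traversal of the tree that maintains the characteristic vector of $K_t$. The step takes time $O(n)$.

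\emph{Step 4.} Find the critical pairs and check (C3). For each $H\in\calH$ in turn, distribute the pairs $(X,w)$ with $w\in X\in F_H$ according to the pointer to $X-w$. This lists all non-empty sets $\Lambda_H(Z)$. To decide whether $\Lambda_H(Z+y)\subseteq\Lambda_H(Z)$, mark the second set and scan the first until an unmarked element appears or the set is exhausted. This takes time $O(|\Lambda_H(Z)|)$. For each critical pair $(Z,H)$, call $\Delete(Y,\Lambda_H(Z))$, where $Y$ is the active leaf with $K(Y)=H$. Reject unless the call returns an active leaf $W$ with $v(W)<v(Y)$. If it does, then $K(W)=H\setminus\Lambda_H(Z)$, and (C3) holds for this pair. By~\eqref{eq:lambda}, there are at most $m$ critical pairs and the step takes time $O(km)$.

\emph{Step 5.} Check (C4). Group the critical pairs $(Z,H)$ by the leaf $W$ found in Step~4. For each group, apply the test of Lemma~\ref{lem:superset} to the family $F_{K(W)}$ and the sets $Z$ of the group, and reject if the test rejects. These families are disjoint, so the step takes time $O(km)$.

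The total time is $O(kn)$. If the algorithm accepts, then every choosable set belongs to $F$ and $h$ is a certificate, so $R$ is substitutable by Lemma~\ref{lem:sufficient}. Conversely, let $R$ be substitutable. By Lemmas~\ref{lem:closure} and~\ref{lem:tree}, every $X\in L\setminus F$ has $v(X)<f(X)=v(\tau(X))$, so Step~1 is passed. By Lemma~\ref{lem:procedure}, Step~2 is passed and $h$ agrees with $\cl$. By Lemma~\ref{lem:necessary}, $h$ is then a certificate whose range consists of the closed sets, and $F_G=C(G)$ for each of them. So Step~3 is passed, Step~4 is passed by the last assertion of Lemma~\ref{lem:procedure}, and Step~5 is passed by Lemma~\ref{lem:superset}.
\end{proof}

The bound takes the following forms in particular settings. For strict lists, the assumption in (ii) is what \citet{CM18} call coherence.

\begin{corollary}\label{cor:cases}
Substitutability of a weak preference relation in list form can be decided in time
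\begin{enumerate}
\item $O(qn)$, if no choosable set has more than $q\geq1$ elements;
\item $O(n+\ell\log^2\ell)$, if every listed set is known to be choosable;
\item $O(u\ell+\ell\log^2\ell)$, if the listed sets are given as characteristic vectors.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i) we have $k\leq q$. For the other cases, note that after reading the input, the algorithm handles listed sets with more than $k+1$ elements only when it computes $\tau(X)$ for $X\in L\setminus F$. Without this task it takes time $O(n+k^2\ell)$. In case (ii) the task is not needed, since we may reject at once if $L\neq F$. In case (iii) we have $n=O(u\ell)$, and each $\tau(X)$ can be found in time $O(u)$ by walking down the tree.
\end{proof}

For each fixed $q\geq2$, the linear bound in (i) is optimal. Fix an alternative~$a$, list all subsets of $U-a$ with at most $q$ elements, and rank them by size. This relation is substitutable. If any one element of any one listed $q$-set is replaced by~$a$, the new set is choosable while its subset $\{a\}$ is not, so substitutability is lost. A deterministic test must therefore read $\Omega(n)$ entries of this input.

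The algorithm of \citet{ABH13} checks (S1) and (S2) separately, whereas ours uses each condition in verifying the other. The following reduction explains this choice.

\begin{proposition}
Fix $r\geq2$. If \textup{(S2)} alone can be decided in time $O(n)$ for lists of sets with at most $r$ elements, then it can be decided in time $O(|V|^r)$ whether an $r$-uniform hypergraph $(V,E)$ has a clique on $r+1$ vertices.
\end{proposition}

\begin{proof}
Let $U=V\times\{0,1\}$, and list all subsets of $U$ with at most $r$ elements. Call an $r$-set \emph{special} if its projection to $V$ is not an edge. Put $v(X)=r+1$ for special sets and $v(X)=|X|$ for the other listed sets. The list can be built in time $O(|V|^r)$.

If there is no clique on $r+1$ vertices, every menu with more than $r$ elements contains a special set. So for each menu $B$, either $C(B)$ consists of special sets, which are chosen from all larger menus, or $C(B)=\{B\}$. In both cases (S2) holds.

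If $S+w$ is a clique with $|S|=r$ and $w\notin S$, let $Y=S\times\{0\}$, $B=Y+(w,0)$, and $A=B+(w,1)$. Then $Y\in C(B)$. The members of $C(A)$ are the special subsets of $A$, and each of them contains both copies of $w$. So (S2) fails.
\end{proof}

Already for $r=2$, this would detect triangles in time $O(|V|^2)$, and we know of no algorithm that does so.

\section{Conclusion}

We have shown that substitutability of a weak preference list can be tested in time $O(n\log\ell)$, and in linear time under any fixed quota. Since $kn=O(u^2\ell)$, our bound is smaller by a factor of order at least $\ell$ than the bound $O(\ell^2u^2)$ that \citet{CM18} obtained for strict preferences. In particular, their running time can be attained, and improved, in the presence of indifferences.

Our algorithm decides the question but does not exhibit menus that violate (S1) or (S2) when it rejects. We leave open whether such menus can be found within the same time, and whether the factor $k\leq\log_2\ell$ can be removed when there is no fixed quota.

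\end{document}
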